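# A Sharp Lower Bound for Linear Sketches of Tensors with Long Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-pass Tucker algorithm stores $k$ Gaussian combinations of the fibers in each mode, together with a core sketch. Its error is controlled by the tail energies of the unfoldings. This paper asks whether another linear sketch of the same size can have a better guarantee of this kind. We prove a nonasymptotic lower bound on the expected squared error of every oblivious real linear sketch, with any recovery procedure. The bound is sharp when the modes are long enough for the core sketch to take negligible space.

For fixed order $N\ge3$ and side $I\gg k^{N-1}$, suppose the tail energies are at most those of the singular values $j^{-t}$, $t>1/2$. As $k\to\infty$, the minimax error from $NIk$ measurements is asymptotic to $N\big(\frac{\pi/2t}{\sin(\pi/2t)}\big)^{2t}k^{1-2t}$, and the Gaussian algorithm attains it. For matrices with $I\to\infty$ rows and tail energies bounded by any fixed finite spectrum, no sketch of size $kI$ has a smaller worst-case error than a Gaussian sketch with $k+2$ columns. A sketch that mixes the rows shows that the number two cannot be reduced to one.

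## 1 Introduction

### 1.1 Motivation

A tensor that arrives as a stream of linear updates can be compressed without ever being stored. The algorithm of [1], published in extended form in [13], does this for $\mathcal X\in\mathbb R^{I\times\cdots\times I}$ of order $N$ with $NIk+s^N$ numbers. For $s>2k$, Theorem 3.1 of [1] gives

$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\Big(1+\frac{k}{s-k-1}\Big)\min_{1\le\rho<k-1}\Big(1+\frac{\rho}{k-\rho-1}\Big)\sum_{n=1}^N(\tau^{(n)}_\rho)^2, \tag{1.1}$$

where $(\tau^{(n)}_\rho)^2$ is the $\rho$th tail energy of the mode-$n$ unfolding. When $I\gg k^{N-1}$, the first factor can be brought close to one at negligible cost. The oversampling factor and the sum over the modes remain.

Both could be artifacts of the design. The algorithm keeps a separate arm sketch for each mode, although one dense measurement sees all the modes. It also applies the same test matrix to every row of an unfolding. We show that removing these restrictions gains very little. Our contributions are as follows.

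1. We prove a lower bound for all linear sketches in terms of prescribed mode spectra (Theorem 3.1). For tensors, it leaves $h$ singular values per mode unconstrained and allows up to $h^{N-1}$ further ones. For matrices there is no such restriction.
2. For $N\ge3$, long modes and large rank, the oversampling factor in (1.1) is asymptotically optimal (Corollary 3.3). In the same regime we find the exact minimax constant under polynomial decay (Theorem 3.4).
3. For tall matrices, the Gaussian sketch is within two columns of optimal for every fixed spectrum (Corollary 3.2). In the oversampling factor, one and a half of these columns can be saved for every $\rho$, and both can be saved for $\rho=1$ (Theorem 3.5).

**The Sketching Model** A *linear sketch of size $m$* is a random linear map $\mathbf A$ from real tensors to $\mathbb R^m$, drawn independently of the input, together with a measurable recovery map. The recovery map sees $\mathbf A\mathcal X$ and all the random choices, and it returns any tensor $\hat{\mathcal X}$. We do not restrict its running time or the rank of its output, and we do not charge for storing $\mathbf A$. The minimax error over a class $\mathcal C$ is

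$$\mathcal M(\mathcal C,m)=\inf_{\text{sketches of size }m}\ \sup_{\mathcal X\in\mathcal C}\ \mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2 .$$

### 1.2 Review of Previous Work

**Error of Gaussian Sketches** The oversampling factor in (1.1) is due to Halko, Martinsson and Tropp [9], and the one-pass matrix analysis is in [15]. Dereziński, Liang, Liao and Mahoney [6] showed, under a stable rank condition, that the Gaussian error is close to the quantity $R$ in (2.1) below. An asymptotically exact formula is also given in [2]. These results describe one sketch. We show that $R$ also limits every other linear sketch.

**Lower Bounds** The closest work is by Epperly and Webber [7]. They prove that rotation-invariant test matrices are minimax optimal for the randomized SVD, and they give sharp bounds for the generalized Nyström method. Their lower bounds concern sketches formed by matrix multiplication, a fixed recovery formula, and the worst ratio to one tail energy. We allow arbitrary measurements and arbitrary recovery, and we treat a whole spectrum and several modes. The distinction matters, since Theorem 3.5 beats their optimal ratio with asymptotically the same storage.

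Space lower bounds for streaming matrix approximation [4, 3] hold for general algorithms but leave the constants unspecified. The same is true of Gaussian channel arguments for linear sketches, such as [12].

**Ideas Used from Elsewhere** Obtaining an exact minimax constant from a Gaussian prior goes back to Pinsker [11]. Components that each burden a single mode appear in the tight example for the higher-order SVD (HOSVD) of Fahrbach and Ghadiri [8]. Our two constructions use a quaternion Gaussian moment known from the quaternion randomized SVD [10], and the anticommuting matrices behind orthogonal space-time codes [14].

## 2 Methodology

### 2.1 Notation

We write $\mathbf X^{(n)}$ for the mode-$n$ unfolding of $\mathcal X$, $\times_n$ for the mode product, and $\dagger$ for the pseudoinverse. A *spectrum* is a nonincreasing, nonnegative, summable sequence $x$. Its *length* is its number of positive entries. Put $T_\rho(x)=\sum_{j>\rho}x_j$. The squared singular values of a matrix form the spectrum $\sigma^2(\mathbf X)$. Its tail energies are $\tau_\rho^2=T_\rho(\sigma^2(\mathbf X))$, and $\tau_\rho^{(n)}$ refers to $\mathbf X^{(n)}$.

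If $\kappa>0$ is less than the length of $x$, define

$$R(x;\kappa)=\kappa\lambda,\qquad\text{where }\lambda>0\text{ solves }\ \nu_\lambda(x):=\sum_j\frac{x_j}{x_j+\lambda}=\kappa . \tag{2.1}$$

Otherwise put $R(x;\kappa)=0$. With $w_j=x_j/(x_j+\lambda)$ we have $R(x;\kappa)=\sum_jx_j(1-w_j)$. Thus $R$ is continuous and nonincreasing in $\kappa$, and homogeneous of degree one in $x$.

For an integer $h\ge0$, let

$$\mathcal C_h(x)=\big\{\mathcal X\in\mathbb R^{I\times\cdots\times I}:\ (\tau^{(n)}_{h+\rho})^2\le T_\rho(x)\ \text{ for all }n\in[N],\ \rho\ge0\big\}.$$

For $x$ of length $L$, let $\mathcal C_{\rm mat}(x)$ be the set of $I\times L$ matrices with $\tau_\rho^2\le T_\rho(x)$ for all $\rho\ge 0$.

### 2.2 The Gaussian Sketch

The algorithm of [1] draws independent standard Gaussian matrices $\mathbf\Omega_n$ with $k$ columns and $\mathbf\Phi_n$ with $s$ rows. It stores the arm sketches $\mathbf X^{(n)}\mathbf\Omega_n$ and the core sketch $\mathcal Z=\mathcal X\times_1\mathbf\Phi_1\cdots\times_N\mathbf\Phi_N$. Let $\mathbf Q_n$ be the orthonormal factor in a thin QR factorization of the $n$th arm sketch. The output is

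$$\hat{\mathcal X}=\mathcal Z\times_1\mathbf Q_1(\mathbf\Phi_1\mathbf Q_1)^\dagger\cdots\times_N\mathbf Q_N(\mathbf\Phi_N\mathbf Q_N)^\dagger .$$

We call this the *Gaussian algorithm with $k$ columns*. For an $I\times L$ matrix we compress only the first mode, as in [15], so the size is $Ik+sL$.

To compare it with our lower bound, we need a finite-$k$ form of the formula in [6]. This auxiliary estimate is proved in Appendix C.

**Lemma 2.1.** *For $2\le k\le I$ and $s>2k$, the Gaussian algorithm satisfies*

$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\Big(1+\frac k{s-k-1}\Big)\sum_nR\big(\sigma^2(\mathbf X^{(n)});\,k-1\big),$$

*where the sum runs over the compressed modes.*

The lemma implies (1.1), because $\nu_\lambda(x)\le\rho+T_\rho(x)/\lambda$.

### 2.3 The Hard Input

Let $N\ge2$, $h\ge1$, $I_n>h$ and $L\le h^{N-1}$. Put $d_n=I_n-h$, and let $x^{(1)},\dots,x^{(N)}$ be spectra of length $L$.

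**Algorithm 1** Drawing the Hard Input

1. Start from $\mathcal X=0\in\mathbb R^{I_1\times\cdots\times I_N}$.
2. For each $n$, fix $L$ distinct mode-$n$ fibers whose other $N-1$ indices all lie in $[h]$.
3. Draw independent uniform permutations $\pi_1,\dots,\pi_N$ of $[L]$.
4. Given these, draw independent vectors $\xi_{n,\pi_n(i)}\sim\mathcal N\big(0,\,x_i^{(n)}\mathbf I_{d_n}/d_n\big)$.
5. Write $\xi_{n,l}$ into the last $d_n$ entries of the $l$th chosen mode-$n$ fiber.

In an entry used by mode $n$, only the $n$th index exceeds $h$. Hence no entry is used twice. The *hard matrix* for a spectrum $x$ of length $L$ is the $I\times L$ matrix with columns $\xi_{\pi(i)}\sim\mathcal N(0,x_i\mathbf I/I)$.

The permutations keep the sketch from concentrating on the large vectors. In the proof we reveal them to the recovery map, which makes the best recovery a Gaussian conditional mean. The recovered fraction of a vector then depends both on its own variance and on the variances of its competitors. The key step is to remove the largest competitor. After that, a single function of the variance bounds all the recovered fractions in a mode, at the cost of one column.

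## 3 Main Theorem

**Theorem 3.1.** *The tensor drawn by Algorithm 1 satisfies $\mathbb E(\tau^{(n)}_{h+\rho})^2\le T_\rho(x^{(n)})$ for all $n$ and $\rho\ge0$. Every linear sketch of size $m$ satisfies*

$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\ \ge\ \min\Big\{\sum_{n=1}^NR(x^{(n)};k_n+1):\ k_n\in[0,\infty),\ \sum_{n=1}^Nd_nk_n\le m\Big\}. \tag{3.1}$$

*If $I_n=I$ and $x^{(n)}=x$ for all $n$, then*

$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\ \ge\ N\,R\Big(x;\ \frac m{N(I-h)}+1\Big). \tag{3.2}$$

*For all $I$ and $L$, the hard matrix satisfies $\mathbb E\tau_\rho^2\le T_\rho(x)$, and every linear sketch of size $m$ has expected squared error at least $R(x;m/I+1)$ on it.*

So the lower bound for all sketches is $R$ at $k+1$, while the Gaussian upper bound is $R$ at $k-1$.

**Corollary 3.2.** *Fix a spectrum $x$ of finite length $L$ and an integer $k$ with $1\le k<L-1$. Let $I\to\infty$.*

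*(a) If $m=(k+o(1))I$, then $\liminf\mathcal M(\mathcal C_{\rm mat}(x),m)\ge R(x;k+1)$. The Gaussian algorithm with $k+2$ columns, $s\to\infty$ and $s=o(I)$ has error at most $(1+o(1))R(x;k+1)$ throughout this class.*

*(b) Fix $N$ and $h$ with $L\le h^{N-1}$. If $m=(k+o(1))NI$, then $\liminf\mathcal M(\mathcal C_h(x),m)\ge NR(x;k+1)$. The Gaussian algorithm with $k+h+2$ columns, $s\to\infty$ and $s^N=o(I)$ has error at most $\big(1+\frac h{k+1}+o(1)\big)NR(x;k+1)$ throughout this class.*

In (b) one can take $h=2$ once $N\ge1+\log_2L$. We next consider guarantees of the form (1.1).

**Corollary 3.3.** *Let $k\ge0$ be real.*

*(a) Let $\rho<k+1<L$. If a linear sketch of size at most $kI$ satisfies $\mathbb E\|\mathbf X-\hat{\mathbf X}\|_F^2\le C\tau_\rho^2$ for all $\mathbf X\in\mathbb R^{I\times L}$, then*

$$C\ge\frac{L-k-1}{L-\rho}\Big(1+\frac\rho{k-\rho+1}\Big).$$

*(b) Let $1\le h<I$ and $0\le\rho-h<k+1<L\le h^{N-1}$. If a linear sketch of size at most $N(I-h)k$ satisfies $\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le C\sum_n(\tau_\rho^{(n)})^2$ for all $\mathcal X\in\mathbb R^{I\times\cdots\times I}$, then the same inequality holds with $\rho-h$ in place of $\rho$.*

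For example, fix $N\ge3$ and let $\rho\to\infty$, $k/\rho\to\alpha\in(1,\infty)$ and $I/k^{N-1}\to\infty$. Taking $h=\lceil k^{2/3}\rceil$ and $L=h^2$ gives $C\ge\alpha/(\alpha-1)-o(1)$ for every sketch of size $(1+o(1))NIk$. The bound (1.1) attains this value when $s/k\to\infty$ and $s^N=o(Ik)$.

For polynomial decay, no singular values need to be left unconstrained.

**Theorem 3.4.** *Fix $N\ge3$ and $t>1/2$, and let $x_j=j^{-2t}$. If $k\to\infty$ and $I/k^{N-1}\to\infty$, then*

$$\mathcal M\big(\mathcal C_0(x),NIk\big)=(1+o(1))\,N\,c_t\,k^{1-2t},\qquad c_t=\Big(\frac{\pi/(2t)}{\sin(\pi/(2t))}\Big)^{2t}.$$

*The Gaussian algorithm with $(1-o(1))k$ columns and a suitable $s$ attains this value.*

Finally, the gap between $k-1$ and $k+1$ reflects a real advantage of general sketches. Let $\gamma_{s,L}$ be the mean squared condition number of an $s\times L$ standard Gaussian matrix. For fixed $L$ it tends to one as $s\to\infty$.

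**Theorem 3.5.** *Let $k,\rho,L$ be integers with $1\le\rho\le\min(k,L)$, and let $I,s\ge L$. There are linear sketches of size $kI+sL$ on $\mathbb R^{I\times L}$, with output rank at most $\rho$, that satisfy the following for every $\mathbf X$.*

*(a) If $4$ divides $I$, then $\ \mathbb E\|\mathbf X-\hat{\mathbf X}\|_F^2\le\gamma_{s,L}\big(1+\frac\rho{k-\rho+1/2}\big)\tau_\rho^2$.*

*(b) If $\rho=1$ and $2^L$ divides $I$, then $\ \mathbb E\|\mathbf X-\hat{\mathbf X}\|_F^2\le\gamma_{s,L}\big(1+\frac1k\big)\tau_1^2$.*

Part (b) matches Corollary 3.3(a) when $I\to\infty$ with $s\to\infty$ and $s=o(I)$, and then $L\to\infty$.

It also shows that $k+2$ cannot be replaced by $k+1$ in the comparison of Corollary 3.2(a). For $k\ge2$, projection onto the range of $k+1$ Gaussian columns has worst-case ratio to $\tau_1^2$ at least $\frac{L-k-1}{L-1}\big(1+\frac1{k-1}\big)$ over matrices of rank $L$ [7, Theorem 3.3]. This projection error depends only on the spectrum, and the one-pass error is at least as large. For large $L$ the ratio exceeds $1+1/k$.

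## 4 Examples

The numbers in this section are evaluations of the formulas above, not simulations.

### 4.1 Polynomial Decay

The experiments in [1] use decay exponents $t=1$ and $t=2$. Table 1 gives the coefficient of $Nk^{1-2t}$ for these exponents in the regime of Theorem 3.4.

| | Coefficient | $t=1$ | $t=2$ |
|---|---|---|---|
| Bound (1.1), with $s/k\to\infty$ | $(2t/(2t-1))^{2t}$ | 4 | 3.16 |
| Optimum over all linear sketches | $c_t$ | $\pi^2/4\approx2.47$ | $\pi^4/64\approx1.52$ |
| Bound for rank-$k$ HOSVD [5], with full access | $1/(2t-1)$ | 1 | 0.33 |

Table 1: *Squared error with $(1+o(1))NIk$ stored numbers. The gap between the first two rows is slack in the analysis. No linear sketch can close the gap between the last two.*

### 4.2 Little or No Oversampling

Take tall matrices and $\rho=5$, in the limit described after Theorem 3.5. With $k=7$, the Gaussian factor is $6$, Theorem 3.5 gives $3$, and no sketch can go below $8/3$. With $k=5$, the bound (1.1) does not apply, and the optimal factor lies between $6$ and $11$.

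## 5 Conclusion

For tensors of order at least three with long modes and large rank, the oversampling factor in (1.1) is asymptotically the best that a linear sketch can offer. Under polynomial decay, the same Gaussian algorithm attains the minimax error, including its constant.

The lower bound itself holds in finite dimensions, but we do not claim that it is sharp when the core sketch dominates the storage. For $\rho\ge2$, the optimal tall-matrix factor $1+\rho/(k-\rho+\theta)$ is determined only up to $\theta\in[1/2,1]$.

## Appendix A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

Below its first $h$ rows, $\mathbf X^{(n)}$ consists of the columns $\xi_{n,l}$ and zero columns. Erasing the first $h$ rows and the columns containing $\xi_{n,\pi_n(i)}$, $i\le\rho$, subtracts a matrix of rank at most $h+\rho$. Therefore

$$(\tau^{(n)}_{h+\rho})^2\le\sum_{i>\rho}\|\xi_{n,\pi_n(i)}\|^2 . \tag{A.1}$$

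Taking expectations proves the first claim.

Now condition on the randomness of the sketch. The measurements are a linear function of $\xi=(\xi_{n,l})$. The entries of $\hat{\mathcal X}$ in the planted positions estimate $\xi$ with squared error at most $\|\mathcal X-\hat{\mathcal X}\|_F^2$. Lemma B.2 gives (3.1) and (3.2).

For the hard matrix, (A.1) holds with $h=0$, and we apply Lemma B.2 with $N=1$ and $d_1=I$. ∎

### A.2 Proof of Corollary 3.2

We first pass from the Gaussian input to a fixed class.

**Lemma A.1.** *Let $x$ have length $L\le h^{N-1}$, and let $d=I-h\ge1$, $B=NT_0(x)$ and $0<\eta\le1$. If $\mathcal C$ contains every $\mathcal X\in\mathcal C_h(x)$ with $\|\mathcal X\|_F^2\le B$, then*

$$\mathcal M(\mathcal C,m)\ge\frac N{1+\eta}R\Big(x;\frac m{Nd}+1\Big)-6B\sqrt{NL}\,e^{-d\eta^2/16}.$$

*The same bound holds for $\mathcal C_{\rm mat}(x)$ and any $L$, with $N=1$ and $d=I$.*

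*Proof.* Draw the hard input with spectrum $x/(1+\eta)$. Let $G$ be the event that $\|\xi_{n,\pi_n(i)}\|^2\le x_i$ for all $n,i$. The Chernoff bound $\Pr\{\chi_d^2>(1+\eta)d\}\le e^{-d\eta^2/8}$ gives $\delta:=\Pr(G^c)\le NLe^{-d\eta^2/8}$. On $G$ we have $\|\mathcal X\|_F^2\le B$, and $\mathcal X\in\mathcal C$ by (A.1).

Take a sketch with worst-case error $M$ on $\mathcal C$, and project its output onto the ball of radius $\sqrt B$. On $G$ this does not increase the error. On $G^c$ the new error is at most $2B+2\|\mathcal X\|_F^2$. Since $\mathbb E\|\mathcal X\|_F^4\le3B^2$, Cauchy–Schwarz bounds the expected error by

$$M+2B\delta+2B\sqrt{3\delta}\le M+6B\sqrt\delta .$$

Compare this with Theorem 3.1 and use the homogeneity of $R$. ∎

Letting $I\to\infty$ and then $\eta\to0$ proves both lower bounds in the corollary. The upper bounds follow from Lemma 2.1 and Lemma E.1 with $\kappa=k+1$, taking $h=0$ in part (a). ∎

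### A.3 Proof of Corollary 3.3

Put $\kappa=k+1$. Let $r=\rho$ in (a) and $r=\rho-h$ in (b). Take $x$ to consist of $r$ entries equal to $M\ge1$ followed by $L-r$ ones, so that $T_r(x)=L-r$.

Average the assumed guarantee over the hard input. In both cases Theorem 3.1 gives $C(L-r)\ge R(x;\kappa)$. As $M\to\infty$, the root in (2.1) tends to the solution of $r+(L-r)/(1+\lambda)=\kappa$, which is $\lambda=(L-\kappa)/(\kappa-r)$. Hence

$$C\ge\frac{L-\kappa}{L-r}\cdot\frac\kappa{\kappa-r}.\qquad∎$$

### A.4 Proof of Theorem 3.4

Let $a_t=\int_0^\infty(1+u^{2t})^{-1}du=\frac{\pi/(2t)}{\sin(\pi/(2t))}$. Consider a segment $y=(x_{J+1},\dots,x_{J+L})$ with $J=o(k)$ and $L/k\to\infty$, where $L=\infty$ is allowed. For fixed $c>0$ and $\lambda=(ck)^{-2t}$, comparison of the monotone sum with its integral gives

$$\frac{\nu_\lambda(y)}k=\frac1k\sum_{j=J+1}^{J+L}\frac1{1+(j/(ck))^{2t}}\longrightarrow c\,a_t .$$

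Since $\nu_\lambda$ is monotone in $\lambda$, it follows that

$$R(y;\kappa)=(1+o(1))\,c_tk^{1-2t}\qquad\text{whenever }\kappa/k\to1. \tag{A.2}$$

*Upper bound.* Take $s=\lceil k(I/k^{N-1})^{1/(2N)}\rceil$, so that $s/k\to\infty$ and $s^N=o(Ik)$. Use $k'=\lfloor k-s^N/(NI)\rfloor$ columns. The size is at most $NIk$, and $k'/k\to1$. By Lemmas 2.1 and E.1, the error on $\mathcal C_0(x)$ is at most $(1+o(1))NR(x;k'-1)$. Apply (A.2).

*Lower bound.* Take $h=\lceil k^{2/3}\rceil$, $L=h^2\le h^{N-1}$ and $J=\lceil N^{1/(2t-1)}(h+1)\rceil$. Then

$$NT_0(y)\le\frac{NJ^{1-2t}}{2t-1}\le\frac{(h+1)^{1-2t}}{2t-1}\le T_h(x).$$

Let $\mathcal X\in\mathcal C_h(y)$ satisfy $\|\mathcal X\|_F^2\le NT_0(y)$. For $\rho\le h$, its $\rho$th tail energies are at most $T_h(x)\le T_\rho(x)$. For $\rho>h$, they are at most $T_{\rho-h}(y)\le T_\rho(x)$, because $J\ge h$. Thus $\mathcal X\in\mathcal C_0(x)$.

Lemma A.1 therefore applies with spectrum $y$ and $\mathcal C=\mathcal C_0(x)$. For fixed $\eta$ its last term decays faster than any power of $k$, since eventually $I\ge k^2$. Also $Ik/(I-h)+1=(1+o(1))k$. Apply (A.2) and let $\eta\to0$. ∎

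## Appendix B Probabilistic Analysis of an Arbitrary Linear Sketch

Call $g:(0,\infty)\to[0,1]$ a *profile* if $g(a)=\mathbb E\,\frac a{a+\mu}$ for a random variable $\mu$ with finitely many values in $[0,\infty]$. Finite averages of profiles are profiles.

**Lemma B.1.** *Let $x$ have length $L<\infty$, and let $\kappa>0$. If $g$ is a profile and $\sum_{i\le L}g(x_i)\le\kappa$, then $\sum_{i\le L}x_i(1-g(x_i))\ge R(x;\kappa)$.*

*Proof.* The claim is immediate if $\kappa\ge L$ or $g\equiv0$. Otherwise write $g(a)=a/(a+c(a))$, where $c(a)=1/\mathbb E(a+\mu)^{-1}-a$. By Cauchy–Schwarz,

$$c'(a)=\frac{\mathbb E(a+\mu)^{-2}}{\big(\mathbb E(a+\mu)^{-1}\big)^2}-1\ge0 .$$

Let $\lambda$ and $w_i$ be as in Section 2.1. Let $a_0$ be the largest $x_i$ with $c(x_i)\le\lambda$, or zero if there is none. Then $g(x_i)\ge w_i$ when $x_i\le a_0$, and $g(x_i)\le w_i$ when $x_i>a_0$. Hence

$$\sum_ix_i\big(w_i-g(x_i)\big)\ge a_0\sum_i\big(w_i-g(x_i)\big)\ge0 .$$

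Since $R(x;\kappa)=\sum_ix_i(1-w_i)$, this is the claim. ∎

**Lemma B.2.** *Let $N\ge1$ and $d_n\ge1$, and draw $\xi$ as in steps 3 and 4 of Algorithm 1, for any $L$. Let $\mathbf A$ be a fixed linear map into $\mathbb R^m$. There are $k_n\ge0$ with $\sum_nd_nk_n\le m$ such that every estimator $\hat\xi$ based on $\mathbf A\xi$ and the permutations satisfies*

$$\mathbb E\|\xi-\hat\xi\|^2\ge\sum_nR(x^{(n)};k_n+1).$$

*If $d_n=d$ and $x^{(n)}=x$ for all $n$, the error is also at least $NR\big(x;m/(Nd)+1\big)$.*

*Proof.* The case $\mathbf A=0$ is immediate. Otherwise delete redundant rows, so that $\mathbf A$ has full row rank $m'\le m$.

*Step 1: fixed variances.* Index the vectors by $b=(n,l)$ and put $d_b=d_n$. Write $\mathbf A\xi=\sum_b\sqrt{d_b}\,\mathbf A_b\xi_b$. Suppose that $\xi_b\sim\mathcal N(0,z_b\mathbf I/d_b)$ independently, with all $z_b>0$. The measurements have the invertible covariance $\mathbf W=\sum_bz_b\mathbf A_b\mathbf A_b^\top$.

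The conditional covariance of $\xi_b$ given $\mathbf A\xi$ is $(z_b/d_b)(\mathbf I-z_b\mathbf A_b^\top\mathbf W^{-1}\mathbf A_b)$. So the least mean squared error for $\xi_b$ is $z_b(1-p_b(z))$, where

$$p_b(z)=\frac{z_b}{d_b}\operatorname{tr}\big(\mathbf A_b^\top\mathbf W^{-1}\mathbf A_b\big).$$

We use three facts.

- **(i)** $\sum_bd_bp_b(z)=m'$.
- **(ii)** $p_b$ is nonincreasing in $z_{b'}$ for every $b'\ne b$.
- **(iii)** As a function of $z_b$ alone, $p_b$ is a profile.

Fact (i) is $\operatorname{tr}(\mathbf W^{-1}\mathbf W)=m'$. Fact (ii) holds because inversion reverses the semidefinite order. For (iii), let $\mathbf K$ be the value of $\mathbf A_b^\top\mathbf W^{-1}\mathbf A_b$ at $z_b=1$. Its eigenvalues $\theta$ lie in $[0,1]$. At $z_b=a$, the Woodbury identity gives $\mathbf A_b^\top\mathbf W^{-1}\mathbf A_b=\mathbf K(\mathbf I+(a-1)\mathbf K)^{-1}$. Thus $p_b$ is the average of $a/(a+\mu)$ over the values $\mu=(1-\theta)/\theta\in[0,\infty]$.

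*Step 2: random order.* Let $\mathbf v=(v^{(1)},\dots,v^{(N)})$ be lists of $L$ positive numbers, not necessarily sorted. Assign the variances $z_{n,\pi_n(i)}=v^{(n)}_i$, and set

$$q_{n,i}(\mathbf v)=\mathbb E_\pi\,p_{(n,\pi_n(i))}(z).$$

Facts (i)–(iii) pass to $q$ by averaging. In addition, $q$ is symmetric: exchanging entries $i$ and $j$ of $v^{(n)}$ exchanges the values of $q_{n,i}$ and $q_{n,j}$. With $\mathbf x=(x^{(1)},\dots,x^{(N)})$, Step 1 gives

$$\mathbb E\|\xi-\hat\xi\|^2\ge\sum_{n,i}x_i^{(n)}\big(1-q_{n,i}(\mathbf x)\big). \tag{B.1}$$

*Step 3: one profile for each mode.* Let $\mathbf x[n,a]$ be $\mathbf x$ with the first entry of its $n$th list replaced by $a$. Define $g_n(a)=q_{n,1}(\mathbf x[n,a])$, which is a profile by (iii). Clearly $g_n(x_1^{(n)})=q_{n,1}(\mathbf x)$.

Let $i\ge2$. Entries $1$ and $i$ of the $n$th list of $\mathbf x[n,x_i^{(n)}]$ are equal, so symmetry gives

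$$g_n(x_i^{(n)})=q_{n,i}\big(\mathbf x[n,x_i^{(n)}]\big).$$

Let $\mathbf x'$ be $\mathbf x$ with the first entry of every list replaced by the last entry of that list. Entrywise, $\mathbf x\ge\mathbf x[n,x^{(n)}_i]\ge\mathbf x'$, and all three agree in position $(n,i)$. By (ii),

$$q_{n,i}(\mathbf x)\ \le\ g_n(x_i^{(n)})\ \le\ q_{n,i}(\mathbf x')\qquad(i\ge2). \tag{B.2}$$

*Step 4: counting.* Put $k_n=\sum_iq_{n,i}(\mathbf x')$. By (i), $\sum_nd_nk_n=m'\le m$. The right half of (B.2) and $g_n\le1$ give

$$\sum_ig_n(x_i^{(n)})\le k_n+1 .$$

The left half of (B.2) and (B.1) give

$$\mathbb E\|\xi-\hat\xi\|^2\ge\sum_{n,i}x_i^{(n)}\big(1-g_n(x_i^{(n)})\big).$$

Apply Lemma B.1 to each $g_n$ to obtain the first claim. For the second, apply it to the profile $\frac1N\sum_ng_n$. ∎

## Appendix C Probabilistic Analysis of the Gaussian Sketch

### C.1 One Mode

Let $\mathbf X$ be a matrix with spectrum $x$ of length $L$. We show that projection onto the range of $\mathbf X\mathbf\Omega$, with $k\ge2$ Gaussian columns, has mean squared error at most $R(x;k-1)$.

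If $L\le k$, the error is zero almost surely. Otherwise put $\mathbf\Sigma=\operatorname{diag}(x_1,\dots,x_L)$. By Gaussian invariance we may take $\mathbf X=\mathbf\Sigma^{1/2}$. Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf\Sigma^{1/2}\mathbf\Omega$, and let $\mathbf H=\mathbf I-\mathbf P$. The error is $e=\operatorname{tr}(\mathbf\Sigma\mathbf H)$.

Take $\lambda$ and $w_i$ from Section 2.1 with $\kappa=k-1$. Set $\mathbf D=\operatorname{diag}(w_i)$ and $u=\operatorname{tr}(\mathbf D\mathbf H)$, so that $u\ge w_L>0$.

For a skew-symmetric $\mathbf S$, the rotation $\mathbf\Omega\mapsto\exp(\theta\mathbf\Sigma^{1/2}\mathbf S\mathbf\Sigma^{1/2})\mathbf\Omega$ preserves the law of $\mathbf\Omega$. It moves the range of $\mathbf\Sigma^{1/2}\mathbf\Omega$ by $\exp(\theta\mathbf\Sigma\mathbf S)$. Writing $\partial_{\mathbf S}$ for the derivative at $\theta=0$, we have

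$$\partial_{\mathbf S}\mathbf P=\mathbf H\mathbf\Sigma\mathbf S\mathbf P-\mathbf P\mathbf S\mathbf\Sigma\mathbf H .$$

For fixed $\mathbf S$, every smooth function $f$ on the compact manifold of rank-$k$ projectors therefore satisfies $\mathbb E\,\partial_{\mathbf S}f(\mathbf P)=0$.

Write $\partial_{ij}$ for the case $\mathbf S=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. Then

$$\partial_{ij}P_{ij}=x_iH_{ii}P_{jj}-x_jP_{ii}H_{jj}-(x_i-x_j)H_{ij}^2 .$$

Sum over $j$, using $\operatorname{tr}\mathbf P=k$ and $\sum_jH_{ij}^2=H_{ii}$, and drop the nonnegative term $\sum_jx_jH_{ij}^2$:

$$\sum_j\partial_{ij}P_{ij}\ge(k-1)x_iH_{ii}-P_{ii}\,e .$$

Since $\mathbf D\mathbf\Sigma=\mathbf\Sigma-\lambda\mathbf D$ and $\operatorname{tr}\mathbf D=k-1$, it follows that

$$\sum_{i,j}w_i\,\partial_{ij}P_{ij}\ge(k-1)(e-\lambda u)-(k-1-u)e=u\big(e-(k-1)\lambda\big). \tag{C.1}$$

Next, $\partial_{\mathbf S}$ is linear in $\mathbf S$. At each point, $\sum_{i,j}w_iP_{ij}\partial_{ij}u$ thus equals $\partial_{\mathbf S}u$ with $\mathbf S=\mathbf D\mathbf P-\mathbf P\mathbf D$. For this matrix $\mathbf S\mathbf P=\mathbf H\mathbf D\mathbf P$, so

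$$\sum_{i,j}w_iP_{ij}\,\partial_{ij}u=-2\operatorname{tr}(\mathbf D\mathbf H\mathbf\Sigma\mathbf H\mathbf D\mathbf P)=-2\|\mathbf\Sigma^{1/2}\mathbf H\mathbf D\mathbf P\|_F^2\le0 . \tag{C.2}$$

The quotient rule, (C.1) and (C.2) give

$$0=\mathbb E\sum_{i,j}\partial_{ij}\Big(\frac{w_iP_{ij}}u\Big)\ge\mathbb E\,e-(k-1)\lambda .$$

Hence $\mathbb E\,e\le R(x;k-1)$.

### C.2 Proof of Lemma 2.1

This step is the core analysis of [1] in operator form. Condition on the $\mathbf\Omega_n$ and put $\mathbf P_n=\mathbf Q_n\mathbf Q_n^\top$. The output is $\mathcal X$ multiplied in mode $n$ by

$$\mathbf M_n=\mathbf P_n+\mathbf Q_n(\mathbf\Phi_n\mathbf Q_n)^\dagger\mathbf\Phi_n(\mathbf I-\mathbf P_n).$$

For an uncompressed mode, take $\mathbf M_n=\mathbf P_n=\mathbf I$.

The matrices $\mathbf\Phi_n\mathbf Q_n$ and $\mathbf\Phi_n(\mathbf I-\mathbf P_n)$ are independent. Moreover $\mathbb E\|(\mathbf\Phi_n\mathbf Q_n)^\dagger\|_F^2=\Delta:=k/(s-k-1)$ by [9, Proposition 10.1], and $\Delta\le1$. Hence $\mathbb E\mathbf M_n=\mathbf P_n$ and $\mathbb E\mathbf M_n^\top\mathbf M_n=\mathbf P_n+\Delta(\mathbf I-\mathbf P_n)$. By independence of the modes, the conditional error is the quadratic form at $\mathcal X$ of

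$$\mathbf I-2\bigotimes_n\mathbf P_n+\bigotimes_n\big(\mathbf P_n+\Delta(\mathbf I-\mathbf P_n)\big).$$

Consider a joint eigenspace on which exactly $j$ of the $\mathbf P_n$ vanish. There this operator equals $0$ if $j=0$, and $1+\Delta^j\le(1+\Delta)j$ if $j\ge1$. So the conditional error is at most $(1+\Delta)\sum_n\|(\mathbf I-\mathbf P_n)\mathbf X^{(n)}\|_F^2$. Apply Section C.1 to each term. ∎

## Appendix D Proof of Theorem 3.5

Both constructions learn a right subspace from a small sketch. They then use $kI$ measurements to estimate the coefficients of the rows in that subspace.

**The Small Sketch** Store $\mathbf\Phi\mathbf X$, where $\mathbf\Phi$ is an $s\times I$ standard Gaussian matrix. Let $\mathbf V\in\mathbb R^{L\times\rho}$ hold its leading right singular vectors, and complete it to an orthogonal matrix $[\mathbf V\ \mathbf V_\perp]$.

Write $\mathbf X=\mathbf U\mathbf C$ with $\mathbf U\in\mathbb R^{I\times L}$ orthonormal. Then $\mathbf G=\mathbf\Phi\mathbf U$ is standard Gaussian. Optimality of $\mathbf V$ for $\mathbf\Phi\mathbf X$ gives

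$$\sigma_{\min}(\mathbf G)\|\mathbf X\mathbf V_\perp\|_F\le\|\mathbf\Phi\mathbf X\mathbf V_\perp\|_F\le\sigma_{\max}(\mathbf G)\,\tau_\rho .$$

Therefore

$$\mathbb E\|\mathbf X\mathbf V_\perp\|_F^2\le\gamma_{s,L}\,\tau_\rho^2 . \tag{D.1}$$

As $s\to\infty$, the squared condition number of $\mathbf G$ tends to one in probability. It is at most $\operatorname{tr}(\mathbf G^\top\mathbf G)\operatorname{tr}\big((\mathbf G^\top\mathbf G)^{-1}\big)$. This product has bounded second moment, because the diagonal entries of the two matrices are $\chi^2_s$ and $1/\chi^2_{s-L+1}$ variables. Hence $\gamma_{s,L}\to1$.

From now on we condition on $\mathbf V$. All further randomness is independent of $\mathbf\Phi$.

**Part (a)** Pack each group of four real rows into one quaternion row, giving $\tilde{\mathbf X}\in\mathbb H^{(I/4)\times L}$. Packing is a real-linear isometry, and it commutes with right multiplication by real matrices. Let $\mathbf\Omega\in\mathbb H^{L\times k}$ have independent $\mathcal N(0,1/4)$ real components. Store $\tilde{\mathbf X}\mathbf\Omega$, which consists of $kI$ real numbers.

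The matrices $\mathbf\Omega_1=\mathbf V^\top\mathbf\Omega$ and $\mathbf\Omega_2=\mathbf V_\perp^\top\mathbf\Omega$ are independent, and their entries have the same law as those of $\mathbf\Omega$. Return the unpacking of

$$\tilde{\mathbf X}\mathbf\Omega\,\mathbf\Omega_1^\dagger\mathbf V^\top=\big(\tilde{\mathbf X}\mathbf V+\tilde{\mathbf X}\mathbf V_\perp\mathbf\Omega_2\mathbf\Omega_1^\dagger\big)\mathbf V^\top .$$

The output has rank at most $\rho$, because $\mathbf V$ is real. Its mean squared error is $\|\mathbf X\mathbf V_\perp\|_F^2\big(1+\mathbb E\|\mathbf\Omega_1^\dagger\|_F^2\big)$.

The $a$th diagonal entry of $(\mathbf\Omega_1\mathbf\Omega_1^*)^{-1}$ is the inverse squared distance from row $a$ of $\mathbf\Omega_1$ to the left quaternion span of the other rows. That squared distance has the law of $\frac14\chi^2_{4(k-\rho+1)}$. Hence

$$\mathbb E\|\mathbf\Omega_1^\dagger\|_F^2=\frac{4\rho}{4(k-\rho+1)-2}=\frac\rho{k-\rho+1/2}.$$

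Together with (D.1), this proves (a).

**Part (b)** For $l\in[L]$, define the symmetric $I\times I$ matrix

$$\mathbf\Gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_{I/2^l},$$

and put $\mathbf\Gamma(\mathbf v)=\sum_lv_l\mathbf\Gamma_l$. The $\mathbf\Gamma_l$ anticommute and square to the identity. Thus $\mathbf\Gamma(\mathbf v)^2=\|\mathbf v\|^2\mathbf I$ and $\operatorname{tr}\big(\mathbf\Gamma(\mathbf v)\mathbf\Gamma(\mathbf v')\big)=I\langle\mathbf v,\mathbf v'\rangle$.

Draw independent Haar orthogonal $I\times I$ matrices $\mathbf O_1,\dots,\mathbf O_k$, and store

$$\mathbf y_c=\sum_{l=1}^L\mathbf\Gamma_l\mathbf O_c\mathbf X\mathbf e_l\in\mathbb R^I,\qquad c\in[k].$$

Let $\mathbf v_1,\dots,\mathbf v_L$ be the columns of $[\mathbf V\ \mathbf V_\perp]$. By bilinearity, $\mathbf y_c=\sum_j\mathbf\Gamma(\mathbf v_j)\mathbf O_c\mathbf X\mathbf v_j$. Therefore

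$$\mathbf O_c^\top\mathbf\Gamma(\mathbf v_1)\mathbf y_c=\mathbf X\mathbf v_1+\mathbf n_c,\qquad\mathbf n_c=\sum_{j\ge2}\mathbf O_c^\top\mathbf\Gamma(\mathbf v_1)\mathbf\Gamma(\mathbf v_j)\mathbf O_c\mathbf X\mathbf v_j .$$

The identity $\mathbb E\,\mathbf O^\top\mathbf M\mathbf O=(\operatorname{tr}\mathbf M/I)\,\mathbf I$ gives $\mathbb E\,\mathbf n_c=0$ and $\mathbb E\|\mathbf n_c\|^2=\|\mathbf X\mathbf V_\perp\|_F^2$. Return

$$\hat{\mathbf X}=\Big(\frac1k\sum_c\mathbf O_c^\top\mathbf\Gamma(\mathbf v_1)\mathbf y_c\Big)\mathbf v_1^\top .$$

The $\mathbf n_c$ are independent, so the mean squared error is $(1+1/k)\|\mathbf X\mathbf V_\perp\|_F^2$. Together with (D.1), this proves (b). ∎

## Appendix E A Technical Lemma

**Lemma E.1.** *If spectra $a$ and $x$ satisfy $T_{h+\rho}(a)\le T_\rho(x)$ for all $\rho\ge0$, then $R(a;\kappa+h)\le(1+h/\kappa)R(x;\kappa)$ for all $\kappa>0$.*

*Proof.* If $x$ has length at most $\kappa$, then $a$ has length at most $\kappa+h$, and both sides vanish. Otherwise let $\lambda$ solve $\nu_\lambda(x)=\kappa$. For every $c>0$,

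$$\sum_j\min(a_j,c)=\min_{\rho\ge0}\big(\rho c+T_\rho(a)\big)\le hc+\sum_j\min(x_j,c).$$

Integrate against $2\lambda(c+\lambda)^{-3}\,dc$ on $(0,\infty)$. This sends $\min(z,c)$ to $z/(z+\lambda)$ and $c$ to $1$, so $\nu_\lambda(a)\le h+\kappa$. The root defining $R(a;\kappa+h)$, if it exists, is therefore at most $\lambda$. In either case $R(a;\kappa+h)\le(\kappa+h)\lambda$. ∎
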